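# Inactive Dimensions, Really? Sharp Width Thresholds for Variational Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sparse autoencoder switches a latent dimension off, has that dimension stopped transmitting? The VAEase model of Lu et al. (2025) multiplies each latent of a variational autoencoder (VAE) by the gate $1-\sigma$, so that the number of active latents matches the local dimension of the data. Its guarantee holds the width $\kappa$ fixed while the decoder variance $\gamma$ vanishes, but sparse autoencoders are wide by design. We determine exactly which widths permit dimension recovery. If the variance network is unconstrained, nearly closed gates transmit $\log\kappa!$ nats that the loss does not charge for, and recovery holds if and only if $\log\kappa!=o(\log(1/\gamma))$. If the variance network is Lipschitz, recovery holds if and only if $\log\kappa=o(\log(1/\gamma))$. In the Lipschitz case we trace the failure to a simple zero of the gate. The squared gate $(1-\sigma)^2$ recovers local dimensions at every overcomplete width, and so does the ordinary VAE.

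## 1 Introduction

A sparse autoencoder (SAE) assigns each sample a few active latents, and their number is often read as the complexity of that sample. For data on a union of manifolds, it should equal the dimension of the manifold containing the sample. Variational models offer a way to obtain this count without tuning a sparsity penalty.

Lu et al. (2025) argue that an ordinary VAE tends to use the same latents for every input. They propose VAEase, which gates each latent by its posterior standard deviation, and show that its global minimizers adapt the count to each manifold.

One parameter remains to be chosen: the width. SAE practice is to make it large, so a tuning-free method needs a guarantee that survives large width. We settle when it does.

- **Diagnostic:** We find the necessary and sufficient width condition for VAEase in two model classes (Theorems 4.5 and 4.8). With an unconstrained variance network we also find the exact bias. A manifold of dimension $r$ is charged as if it had dimension $\big(r-2\log\kappa!/\log(1/\gamma)\big)_+$.
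- **Algorithmic:** For Lipschitz networks, squaring the gate removes the width restriction. It adds no parameters and keeps the exact zeros of VAEase (Theorems 4.5 and 4.6).
- **Comparative:** The same guarantee holds without a gate. With a nonlinear Lipschitz decoder, an optimal ordinary VAE is forced to adapt its active count to each manifold, without labels.

These results concern optimal and nearly optimal values of the population loss. They do not describe training dynamics.

## 2 Basics of Gated Variational Autoencoding

### 2.1 A Common Formulation

Let $x\sim\omega$ on $\mathcal X\subset\mathbb R^d$. The encoder outputs $\mu(x)\in\mathbb R^\kappa$ and $\sigma(x)\in(0,\infty)^\kappa$. For a scalar gate $g$, applied coordinatewise, the decoder $f$ receives
$$\tilde z=g(\sigma)\odot(\mu+\sigma\odot u),\qquad u\sim\mathcal N(0,I_\kappa).$$
The ordinary VAE (Kingma & Welling, 2014) has $g\equiv1$, and VAEase has $g(\sigma)=1-\sigma$. The loss is $\frac d2\log(2\pi\gamma)+J$, where
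$$J=\int\Big[\frac{\rho(x)^2}{2\gamma}+\mathrm{KL}(x)\Big]\omega(dx),\qquad \rho(x)^2=\mathbb E_u\|x-f(\tilde z)\|^2,$$
$$\mathrm{KL}=\sum_j\mathrm{KL}_j,\qquad \mathrm{KL}_j=\tfrac12(\sigma_j^2+\mu_j^2-1)-\log\sigma_j .$$
Throughout we write
$$n=\tfrac12\log(1/\gamma).$$
A latent with variance of order $\gamma$ costs about $n$ nats, so $\mathrm{KL}(x)/n$ is the dimension for which $x$ is charged.

### 2.2 Existing Guarantees

**Ordinary VAEs.** Dai & Wipf (2019) related the leading term of the loss to the dimension of a single manifold. Zheng et al. (2022) proved dimension recovery at global minima under Lipschitz assumptions, and used conditioning variables to handle varying dimension. Koehler et al. (2022) showed that merely driving the loss to $-\infty$ does not identify the dimension. Empirically, Wenliang & Moran (2023) observed active counts that vary between digit classes.

**VAEase.** Theorem 4.5 of Lu et al. (2025) gives recovery on a union of manifolds, without conditioning, at fixed $\kappa$. Their Appendix B.3 notes that passing $\sigma$ directly to the decoder would let it reconstruct from $\sigma$ alone. The gate is meant to prevent this. To our knowledge, none of these guarantees is uniform in the width.

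## 3 Closing the Gate Properly

The gate does pass $\sigma$ to the decoder, through the amplitude of the noise. Take $x\in[0,1]$ and VAEase with $\mu=0$. Choose every $\sigma_j$ near $1$ so that $\sigma_j(1-\sigma_j)=x/\sqrt\kappa$, and decode with
$$f(\tilde z)=\|\tilde z\|=x\,\|u\|/\sqrt\kappa .$$
All networks have bounded Lipschitz constants. The squared error is at most $2/\kappa$, and $\mathrm{KL}(x)\to x^2$ as $\kappa\to\infty$. For $\kappa\ge1/\gamma$ we therefore get $J=O(1)$ with no active latent, whereas one active latent would cost $n$.

We will see that far smaller widths already suffice to bias the count. We also consider the alternative
$$\tilde z=(1-\sigma)^2\odot(\mu+\sigma\odot u).$$
With this gate, the same scheme costs about $x\sqrt\kappa$ nats. Closed latents are still exact zeros, so even a linear decoder can ignore them sample by sample.

*Table 1: Widths $\kappa\ge d$ at which local dimensions are recovered.*

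| Gate | Exact zeros | Lipschitz $\sigma$ | Unconstrained $\sigma$ |
|---|---|---|---|
| $1$ (VAE) | no | all | not determined here |
| $1-\sigma$ (VAEase) | yes | iff $\log\kappa=o(n)$ | iff $\log\kappa!=o(n)$ |
| $(1-\sigma)^2$ | yes | all | iff $\log\kappa!=o(n)$ |

## 4 Comparative Analysis

### 4.1 Preliminaries

**Definition 4.1 (Data).** The probability measure $\omega=\sum_i\omega_i$ is a finite sum. Each $\omega_i$ has bounded density with respect to $r_i$-dimensional volume on $\mathcal M_i$, a compact subset of an embedded $r_i$-dimensional $C^1$ submanifold of $\mathbb R^d$. We assume $\omega(\mathcal M_i\cap\mathcal M_j)=0$ for $i\ne j$. Put $\mathcal X=\bigcup_i\mathcal M_i$ and $r(x)=r_i$ on $\mathcal M_i$, and assume $\bar r:=\mathbb E\,r(x)>0$.

The manifolds may cross and may have any topology.

**Definition 4.2 (Gates).** A gate is a function $g\in C^1([0,\infty))$ with $g(0)=1$ and no zero except possibly at $1$. It is *open* if $g(1)\ne0$, *flat* if $g(1)=g'(1)=0$, and *linear* if $g(1)=0\ne g'(1)$.

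**Definition 4.3 (Model classes).** Fix $L$. In the *free class*, $f$ and $\mu:\mathcal X\to[-L,L]^\kappa$ are $L$-Lipschitz in Euclidean norms, and $\sigma:\mathcal X\to(0,L]^\kappa$ is measurable. In the *Lipschitz class*, $\sigma$ is also $L$-Lipschitz.

The free class is Definition 4.2 of Lu et al. with a uniform constant and bounded encoder outputs.

All limits are along a sequence $\gamma\to0$, with arbitrary widths $\kappa=\kappa(\gamma)\ge d$. Let $J^*$ be the infimum of $J$ over the class in question. A family of models is *near-optimal* if $J\le J^*+o(n)$. This includes global minimizers. For each sample, order the latents so that $\sigma_{(1)}\le\sigma_{(2)}\le\cdots$.

**Definition 4.4 (Recovery).** A family *recovers local dimensions* if, in $\omega$-probability,
$$\frac{\log\sigma_{(j)}^2}{\log\gamma}\to1\quad\text{for }j\le r(x),\qquad\quad \frac1n\sum_{j>r(x)}\mathrm{KL}_{(j)}\to0 .$$

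Thus exactly $r(x)$ variances are $\gamma^{1+o(1)}$ and all others are $\gamma^{o(1)}$. In every theorem, $L$ is fixed and at least a constant $L_0=L_0(\omega,g)\ge1$.

### 4.2 Global Solutions with Lipschitz Variances

**Theorem 4.5 (Classification of gates).** *Consider the Lipschitz class.*

1. *If $g$ is open or flat, every near-optimal family recovers local dimensions, whatever the widths.*
2. *If $g$ is linear, every near-optimal family recovers local dimensions when $\log\kappa=o(n)$, and none does otherwise.*

Part 1 includes the ordinary VAE. It is consistent with Corollary 4.6 of Lu et al., whose counterexample places an atom on a line, an overlap of positive mass. But it shows that fixed sparsity is not a general property of VAE optima. Their Appendix B.1 suggests informally that a nonlinear decoder could adapt by using some latents to signal which others matter. Our feasible solutions follow that idea, and the theorem shows that adaptation is forced.

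When the manifolds are separated and have global charts, we get exact rates.

**Theorem 4.6 (Exact rates at every width).** *Suppose the $\mathcal M_i$ are disjoint, $r_i\ge1$, and each $\mathcal M_i$ has a bi-Lipschitz embedding in $\mathbb R^{r_i}$. Let $g\equiv1$ or $g=(1-\sigma)^2$. In the Lipschitz class, $J^*=\bar rn+O(1)$. Every family with $J\le J^*+O(1)$ satisfies*
$$\mathbb E\sum_{j\le r(x)}\Big|\log\frac{\sigma_{(j)}^2}{\gamma}\Big|+\mathbb E\sum_{j>r(x)}\mathrm{KL}_{(j)}=O(1),$$
*uniformly in $\kappa$.*

For linear gates, the amount transmitted without charge is of order $\log\kappa$ until it exhausts the signal.

**Theorem 4.7 (Size of the leak).** *Let $g$ be linear, let $\log\kappa/\log(1/\gamma)\to\beta\in(0,\infty]$, and put $h=\lfloor(L/L_0)^4\rfloor$. In the Lipschitz class,*
$$\bar r-C\beta\ \le\ \liminf\frac{J^*}n\ \le\ \limsup\frac{J^*}n\ \le\ \bar r\,(1-h\beta)_+ ,$$
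*where $C=C(\omega,g,L)$. If $h\beta>1$, then $J^*\le C_0L^{-2}+o(1)$, where $C_0=C_0(\omega,g)$.*

In the last regime, minimizers reconstruct with squared error $O(\gamma)$. Yet only an $O(L^{-2})$ fraction of samples has any latent with $\sigma_j\le\frac12$, since such a latent costs more than $0.3$ nats.

### 4.3 The Factorial Law

If the variance network is unconstrained, every gate that can close leaks the same amount.

**Theorem 4.8 (Factorial law).** *Let $g(1)=0$ and $\log\kappa!/n\to c\in[0,\infty]$. In the free class,*
$$\frac{J^*}n\to\mathbb E\,(r(x)-c)_+ ,$$
*and every near-optimal family satisfies $\mathrm{KL}(x)/n\to(r(x)-c)_+$ in probability. If $c=0$, every such family recovers local dimensions. If $c>0$, none does.*

The case of fixed $\kappa$ gives the guarantee of Lu et al. in the sense of Definition 4.4. That guarantee ends at
$$\kappa\asymp\frac{\log(1/\gamma)}{\log\log(1/\gamma)},$$
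and a manifold of dimension $r$ loses all its latents of variance $O(\gamma)$ once $\kappa!\ge\gamma^{-r/2}$.

For scale, the smallest width in their experiments is $20$, where $\log\kappa!<n$ would require $\gamma<10^{-36}$. This is only indicative, since the theorem is asymptotic.

The mechanism has precedents. A channel with unknown multiplicative noise carries about $\log\log\mathrm{SNR}$ nats per use (Taricco & Elia, 1997; Lapidoth & Moser, 2003). Hron et al. (2018) analyze a related scale degeneracy in variational dropout. Here each nearly closed gate is one use of such a channel.

## 5 Conclusions

A closed-looking gate can still transmit, and enough of them can replace every active latent. For Lipschitz networks this happens exactly when the gate has a simple zero at the prior variance and the width is polynomial in $1/\gamma$. Squaring the gate prevents it. By Theorem 4.8, the variance network must also be regularized.

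The leaking solutions use nonlinear decoders, and we do not claim that gradient descent finds them. We have not tested the squared gate empirically. The exact constant in Theorem 4.7 remains open.

## A Technical Proofs

We construct feasible solutions in A.1, derive necessary conditions in A.2, and combine them in A.3.

Constants $C$ never depend on $\gamma$, $\kappa$ or the model. In A.1 they depend only on $\omega$ and $g$. Later they may also depend on $L$. We take $\gamma$ small enough wherever needed, and write $\log_+=\max(\log,0)$.

Each $\mathcal M_i$ is covered by finitely many bi-Lipschitz charts. This gives three facts that we use freely:

- A ball of radius $R$ has $\omega_i$-mass at most $CR^{r_i}$.
- For $\delta\le R$, such a ball contains at most $C(R/\delta)^{r_i}$ points of any $\delta$-separated subset of $\mathcal M_i$.
- For $\delta\le1$, the set $\mathcal M_i$ splits into at most $C\delta^{-r_i}$ pieces of diameter at most $\delta$.

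We also use
$$\max\{0,-\log\sigma_j-\tfrac12\}\le\mathrm{KL}_j\le-\log\sigma_j+L^2. \tag{1}$$

### A.1 Feasible Solutions and Upper Bounds

Latents not mentioned in a construction are set to $(\mu_j,\sigma_j)=(0,1)$, at no cost. The first lemma supplies the decoders, using the extension formula of McShane (1934).

**Lemma A.1.** *Suppose that, uniformly in $x$, the code $\tilde z$ lies in a set $Z(x)$ with probability $1-o(\gamma)$. Suppose also that*
$$\|x-x'\|\le\Lambda\|z-z'\|+\xi\qquad\text{for all }x,x'\in\mathcal X,\ z\in Z(x),\ z'\in Z(x'),$$
*where $\xi=o(\sqrt\gamma)$. Then some $\Lambda\sqrt d$-Lipschitz decoder has $\sup_x\rho(x)^2=o(\gamma)$.*

*Proof.* Let $f_k(z)=\inf\{x'_k+\Lambda\|z-z'\|:x'\in\mathcal X,\ z'\in Z(x')\}$, clipped to a fixed interval containing all data coordinates. This function is $\Lambda$-Lipschitz, and $x_k-\xi\le f_k(z)\le x_k$ on $Z(x)$. Off $Z(x)$ the error is bounded. ∎

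**Lemma A.2 (Coarse code).** *Fix $\varepsilon\in(0,\frac12)$ and exponents $a_i\in(0,2)$. There is an encoder on $d$ latents, with $\mu$ and $\sigma$ bounded by $C$ and $C$-Lipschitz, such that*
$$\mathbb E\,\mathrm{KL}\le n\Big(\sum_i\omega(\mathcal M_i)r_ia_i+2d\varepsilon\Big)+o(n).$$
*Its code lies in a set $Z_0(x)$ with probability $1-o(\gamma)$. Whenever $z\in Z_0(x)$ and $z'\in Z_0(x')$, at least one of the following holds:*

*(i) $\|x-x'\|\le C\|z-z'\|+e^{-3n/2}$.*

*(ii) Both points lie in the same $\mathcal M_i$ and in no other, and $\|x-x'\|\le e^{-a_in}$.*

*Proof.* Almost every $x_0$ lies in exactly one $\mathcal M_i$. By Cauchy–Binet, there is a set $A$ of $r_i$ coordinates onto which the tangent space at $x_0$ projects with absolute determinant at least $2^{-d/2}$. All singular values are at most $1$, so each is at least $2^{-d/2}$. Hence every small closed ball $B$ about $x_0$ misses the other manifolds and satisfies
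$$\|x-x'\|\le2^d\|x_A-x'_A\|\qquad\text{on }\mathcal X\cap B. \tag{2}$$

By the Vitali–Besicovitch covering theorem, we can choose finitely many disjoint such balls, with null boundaries and total mass above $1-\varepsilon$. Let $B'$ be $B$ with its radius reduced by $2\Delta$. Choose $\Delta>0$ so that the balls $B'$ still have total mass above $1-\varepsilon$.

For a ball $B$ with manifold $\mathcal M_i$ and coordinate set $A$, put $\tau_{Bj}=e^{-a_in}/n$ for $j\in A$ and $\tau_{Bj}=1/n$ otherwise. Define
$$\sigma_j(x)=\max\Big\{e^{-2n},\ \max_B\big(\tau_{Bj}-\operatorname{dist}(x,B')\big)\Big\},\qquad \mu_j(x)=\frac{x_j}{g(\sigma_j(x))}.$$
These maps are bounded and Lipschitz as required. The KL cost is at most $r_ia_in+O(\log n)$ on $B'$, and at most $2dn+O(1)$ elsewhere.

We have $\tilde z_j=x_j+g(\sigma_j)\sigma_ju_j$ with $g(\sigma_j)\to1$. So we may take
$$Z_0(x)=\{z:|z_j-x_j|\le3\sqrt n\,\sigma_j(x)\text{ for all }j\le d\}.$$
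Up to exchanging $x$ and $x'$, three cases cover all pairs.

- Neither point is within $\Delta$ of any $B'$. Then all standard deviations equal $e^{-2n}$, and (i) holds.
- The point $x$ is within $\Delta$ of $B'$, and $x'\notin B$. Then $\|x-x'\|\ge\Delta$ while the noise is $O(n^{-1/2})$, so $\|x-x'\|\le2\|z-z'\|$.
- Both points lie in $B$. Then (2) gives $\|x-x'\|\le2^d\|z-z'\|+\frac12e^{-a_in}$, which implies (i) or (ii). ∎

Taking $a_i=1+\varepsilon$, applying Lemma A.1 and letting $\varepsilon\to0$ gives, for every gate and both classes,
$$J^*\le\bar rn+o(n). \tag{3}$$

**A solution for Theorem 4.6.** Translate the embeddings $\psi_i:\mathcal M_i\to\mathbb R^{r_i}$ so that their first coordinates lie in intervals $I_i$ at mutual distance at least $2$. On $\mathcal M_i$, give the first $r_i$ latents standard deviation $\sqrt\gamma$ and mean $\psi_i/g(\sqrt\gamma)$. This encoder is Lipschitz because the manifolds are at positive distance from each other.

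Let $F_i$ be a bounded Lipschitz extension of $\psi_i^{-1}$. Let $\chi_i$ be a Lipschitz cutoff equal to $1$ within distance $\frac12$ of $I_i$, and to $0$ beyond distance $1$. The decoder $\sum_i\chi_i(z_1)F_i(z_1,\dots,z_{r_i})$ has $\rho^2=O(\gamma)$. Thus
$$J^*\le\bar rn+O(1). \tag{4}$$

**Solutions for Theorem 4.7.** We repeat the example of Section 3 at $h$ scales, in the style of the multiscale embeddings of Assouad (1983). Fix a finite $\beta'\in(0,\beta)$ and put
$$b=\lceil e^{2\beta'n}\rceil,\qquad\theta=3\sqrt{n/b},\qquad\lambda=h^{-1/4}.$$
Since $g$ is linear, $s(\sigma)=\sigma g(\sigma)$ has a Lipschitz inverse for $\sigma$ just below $1$.

To send a bounded amplitude $w(x)>0$, use a block of $b$ latents with $\mu_j=0$ and $\sigma_j=s^{-1}(w(x)/\sqrt b)$. On this block,
$$\|\sigma(x)-\sigma(x')\|\le C|w(x)-w(x')|,\qquad \mathrm{KL}\le Cw^2,\qquad \tilde z=wu/\sqrt b .$$
By Gaussian concentration, the norm of the block is within $\theta w$ of $w$ with probability $1-o(\gamma)$. We include this condition in $Z(x)$.

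Let $\delta_{k+1}=34\theta\delta_k$, with $\delta_1$ chosen below. For each $k\le h$ and $l\le d$, send the two amplitudes
$$\lambda\delta_k\big(2+\cos(x_l/\delta_k)\big),\qquad\lambda\delta_k\big(2+\sin(x_l/\delta_k)\big).$$
This uses $2dhb\le\kappa-d$ latents, and the resulting $\sigma$ is $Ch^{1/4}$-Lipschitz.

On the unit circle, an arc of length at most $1$ is at most twice as long as its chord. So if $\|x-x'\|_\infty\le\delta_k$, comparing block norms gives
$$\lambda\|x-x'\|_\infty\le2\|z-z'\|+17\lambda\theta\delta_k .$$
Applying this at the appropriate scale,
$$\delta_{h+1}\le\|x-x'\|_\infty\le\delta_1\quad\Longrightarrow\quad\|x-x'\|_\infty\le4h^{1/4}\|z-z'\|. \tag{5}$$

Now add the coarse code with all $a_i=a:=(1-h\beta')_++\varepsilon$, and take $\delta_1=e^{-an}$. Then $\delta_{h+1}=o(\sqrt\gamma)$, and (5) handles case (ii) of Lemma A.2. Lemma A.1 gives a $Ch^{1/4}$-Lipschitz decoder, so the model is admissible if $L_0$ is large enough. The blocks cost $o(1)$. Letting $\varepsilon\to0$ and $\beta'\to\beta$,
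$$\limsup J^*/n\le\bar r(1-h\beta)_+. \tag{6}$$

If $h\beta>1$, choose $\beta'$ with $h\beta'>1$, omit the coarse code, and take $\delta_1=\operatorname{diam}\mathcal X$. Again $\delta_{h+1}=o(\sqrt\gamma)$, and only the first scale has non-vanishing cost. Hence
$$J^*\le C\lambda^2+o(1)\le C_0L^{-2}+o(1). \tag{7}$$

**Solutions for Theorem 4.8.** We claim that
$$\limsup J^*/n\le\mathbb E(r-c)_+. \tag{8}$$
For $c=0$ this is (3). Otherwise replace $c$ by $\min\{c,d+1\}$, which leaves the right side unchanged. By Stirling's formula, $b=(c+o(1))n/\log n$ latents are available beyond the first $d$.

*The channel.* Fix $\varepsilon\in(0,\frac12)$ and an integer $k_0\ge0$ with $e^{-k_0}\le\frac12g(\frac12)$. To send a word $w\in\{k_0,\dots,\lfloor\varepsilon n\rfloor\}^b$, set $\mu_j=0$ and choose $\sigma_j\in[\frac12,1)$ with $\sigma_jg(\sigma_j)=e^{-w_j}$. This is possible by continuity, and it costs $O(b)=o(n)$.

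Put $\varphi(z)_j=\min\{-\log|z_j|,\varepsilon n\}$. Then $|\varphi(\tilde z)_j-w_j|\le\big|\log|u_j|\big|$. Since $\mathbb E\exp\big(\frac12\big|\log|u_j|\big|\big)$ is finite,
$$\Pr\big(\|\varphi(\tilde z)-w\|_1>8n\big)\le C^be^{-4n}=o(\gamma).$$
We include the complementary event in $Z(x)$.

*The code.* An $\ell_1$ ball of radius $17n$ in $\mathbb Z^b$ has at most $(Cn/b)^b$ points. Greedy selection (Gilbert, 1952) therefore gives at least
$$(\varepsilon b/C)^b=e^{(c-o(1))n}$$
words at mutual distance greater than $17n$. If $z\in Z(x)$ and $z'\in Z(x')$ come from different words, then $\|\varphi(z)-\varphi(z')\|_1\ge n\ge b$, so some coordinate differs by at least $1$. Each coordinate of $\varphi$ is $e^{\varepsilon n}$-Lipschitz. Hence $\|z-z'\|\ge e^{-\varepsilon n}$.

*The assignment.* Use the coarse code with
$$a_i=\min\{1+\varepsilon,\ (1-c/r_i)_++2\varepsilon\},$$
taking $a_i=1+\varepsilon$ if $r_i=0$. Let $\xi=e^{-(1+\varepsilon)n}$ and take a maximal $\xi$-separated net in each $\mathcal M_i$. Assign words greedily so that distinct net points within $3e^{-a_in}$ receive different words. This needs at most $Ce^{(1+\varepsilon-a_i)r_in}$ words, and $(1+\varepsilon-a_i)r_i<c$, so there are enough. Each sample sends the word of a nearest net point in its manifold. Samples in several manifolds send any word.

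In case (ii) of Lemma A.2, equal words imply $\|x-x'\|\le2\xi$. Different words imply $\|x-x'\|\le e^{-\varepsilon n}\le\|z-z'\|$. So Lemma A.1 applies with $\Lambda=C$, and letting $\varepsilon\to0$ proves (8).

### A.2 Necessary Conditions

Write $t=g(\sigma)$, $m=t\odot\mu$ and $s=t\odot\sigma$, so that $\tilde z=m+s\odot u$. In the Lipschitz class, $t$, $m$ and $s$ are $C_1$-Lipschitz for some $C_1=C_1(L,g)$. Define
$$U(x)=\log_+\frac{\sigma_{(r(x))}(x)}{\sqrt\gamma},\qquad T=\min\{U,n\},$$
with $U=0$ where $r(x)=0$. Thus $T$ counts the logarithmic scales above $\sqrt\gamma$ at which fewer than $r(x)$ latents are precise.

The next lemma says that, unless nearly closed gates help, $r-1$ precise latents cannot resolve $r$ dimensions.

**Lemma A.3 (Packing).** *There are constants $H,C,c_0>0$ with the following property in the Lipschitz class. Let $1\le r\le d$, $K\ge2$ and $R=K\delta$, with $R^2\le c_0\delta$. Let $Y\subset\mathcal X$ be $\delta$-separated, with diameter at most $R$ and $\rho\le\delta/20$ on $Y$. Suppose some $x_0\in Y$ has $\sigma_{(r)}(x_0)>2HR$, and put*
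$$N=\{j:\sigma_j(x_0)\ge\tfrac12,\ |t_j(x_0)|\le2HR\}.$$
*If*
$$\|t_N(x)-t_N(x')\|\le\frac{\delta}{40L^2}\qquad\text{for all }x,x'\in Y, \tag{9}$$
*then $|Y|\le C(K\log K)^{r-1}$.*

*Proof.* We choose $H$ large, $\eta$ small, and then $c_0$ small, depending only on $L,g,d$. Note that $R\le c_0$.

Let $A=\{j:\sigma_j(x_0)\le2HR\}$, so $|A|\le r-1$. Let $S$ be the complement of $A\cup N$. With $g_0=\min_{[0,1/2]}g\in(0,1]$, we have $|s_j|\ge(g_0H-C_1)R$ on $Y$ for every $j\in S$.

For $x\in Y$ and each $j\in A$, record the integer parts of
$$\frac{m_j(x)}{\eta\delta}\qquad\text{and}\qquad\frac1\eta\log\Big(1+\frac{s_j(x)}\delta\Big).$$
On $Y$ we have $0<s_j\le CR$ for these $j$, and $m_j$ varies by at most $C_1R$. So there are at most $C(K\log K)^{r-1}$ records. It suffices to show that distinct $x,x'\in Y$ have distinct records.

Suppose their records agree, and let $\Delta$ denote differences between the two points. For $j\in A$,
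$$|\Delta m_j|\le\eta\delta,\qquad|\Delta s_j|\le2\eta(\delta+s_j(x)).$$
Split $A$ into $A'=\{j\in A:s_j(x)\ge\delta\}$ and $A''=A\setminus A'$.

*Coordinates that are statistically close.* The sum
$$\sum_{j\in S\cup A'}\frac{(\Delta m_j)^2+(\Delta s_j)^2}{s_j(x)^2}\le\frac{2C_1^2}{(g_0H-C_1)^2}+17d\eta^2$$
is as small as we wish. When it is small, it bounds the KL divergence between the two Gaussian laws on these coordinates, up to an absolute factor. By Pinsker's inequality, we can couple these coordinates to agree with probability at least $\frac34$.

*Coordinates that are geometrically close.* On $A''\cup N$, use the same noise $u$ at both points. By (9) and the product rule,
$$\|\Delta m_N\|+\|\Delta s_N\|\le2L\|\Delta t_N\|+CR^2\le\frac{\delta}{16L}.$$
The root-mean-square difference on $A''\cup N$ is therefore at most $5\eta\sqrt d\,\delta+\delta/(16L)\le\delta/(8L)$. So the difference is at most $\delta/(4L)$ with probability at least $\frac34$.

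Under this coupling, the decoder outputs are within $\delta/4$ of each other with probability at least $\frac12$. Each is within $\delta/4$ of its target with probability at least $\frac{24}{25}$. These events intersect, so $\|x-x'\|\le\frac34\delta$, a contradiction. ∎

**Lemma A.4 (Open and flat gates).** *Let $g$ be open or flat, and let $r=r_i\ge1$. In the Lipschitz class,*
$$\omega_i\{\sigma_{(r)}>2HK\delta,\ \rho\le\delta/20\}\le C\,\frac{(\log K)^{r-1}}K \tag{10}$$
*for every $K\ge2$ and $\delta\le\delta_0(K)$. For $g\equiv1$ and $g=(1-\sigma)^2$, it holds for all $2\le K\le\delta^{-1/4}$ once $\delta$ is below a constant.*

*Proof.* We first check the hypotheses of Lemma A.3 with $R=K\delta$. In both ranges, $R^2=o(\delta)$ as $\delta\to0$. Condition (9) holds for the following reasons.

- For an open gate, $N$ is empty when $R$ is small.
- For a flat gate, $\sigma_j\to1$ uniformly over $j\in N$ and $x\in Y$ as $R\to0$. Since $g'(1)=0$, we get $\|\Delta t_N\|=o(R)$.
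- For the squared gate, $|1-\sigma_j|\le C\sqrt R$ on $N$. Hence $\|\Delta t_N\|\le CR^{3/2}\le C\delta^{9/8}$.

Now split $\mathcal M_i$ into at most $CR^{-r}$ pieces of diameter at most $R$. In each piece, apply Lemma A.3 to a maximal $\delta$-separated subset of the event in (10). The event is then covered by at most $CR^{-r}(K\log K)^{r-1}$ balls, each of mass at most $C\delta^r$. ∎

For linear gates, (9) can fail, but only at a limited number of scales. Counting bad scales is in the spirit of quantitative differentiation (Cheeger, 2012).

**Lemma A.5 (Linear gates).** *Let $g$ be linear. In the Lipschitz class, if $J=O(n)$, then $\mathbb E\,T\le C\log\kappa+o(n)$.*

*Proof.* Up to a null set, each manifold of dimension $r\ge1$ is a finite union of graph pieces $\psi(F)$. Here $F\subset\mathbb R^r$ is bounded and Borel,
$$\|y-y'\|\le\|\psi(y)-\psi(y')\|\le2\|y-y'\|,$$
and the pulled-back measure has a bounded density that is positive on $F$. It suffices to bound $\int_FT\,dy$. We regard all functions as defined on $F$, and extend $t$ to a $2C_1$-Lipschitz map on $\mathbb R^r$ by Kirszbraun's theorem.

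Let $F'=\{y\in F:\rho\le n\sqrt\gamma\}$. By Markov's inequality, $F\setminus F'$ has vanishing mass. Since the density is positive, its Lebesgue measure also vanishes.

Choose a constant integer $G$ so that, with $K=2G\sqrt r$, the number $G^r$ exceeds the bound in Lemma A.3. For each integer $k\in[\sqrt n,\,n-\sqrt n]$, put $\delta=e^{-k}$ and consider the grid
$$y+\delta\{0,\dots,G-1\}^r .$$
Set $\zeta=1/(100L^2)$ and
$$I_k=\big[\zeta\delta/\sqrt\kappa,\ (2H+C_1)K\delta\big].$$
Call $k$ *exceptional* for $y\in F$ if either

(a) some grid point is outside $F'$, or

(b) two grid points $y',y''\in F$ satisfy
$$\sum_j|t_j(y'')-t_j(y')|^2\,\mathbf 1\{|t_j(y')|\in I_k\}\ge\zeta^2\delta^2 .$$

Suppose $k$ is not exceptional. Let $Y$ be the image of the grid, with $x_0=\psi(y)$. For $j\in N$, the value $|t_j|$ stays below the upper end of $I_k$ on $Y$. Coordinates lying below $I_k$ at both points of a pair contribute at most $4\zeta^2\delta^2$ to $\|\Delta t_N\|^2$. The others contribute at most $2\zeta^2\delta^2$. So (9) holds, and the choice of $G$ forces $\sigma_{(r)}(y)\le2HKe^{-k}$. Consequently,
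$$T(y)\le\#\{k\text{ exceptional for }y\}+O(\sqrt n).$$

For each $k$, event (a) has Lebesgue measure $o(1)$, uniformly in $k$. This follows from $|F\setminus F'|\to0$ and the continuity of translations of $\mathbf 1_F$ in $L^1$. Its total contribution is $o(n)$.

For (b), fix one of the finitely many grid differences $v$, and define
$$D_j(y)=\sup_{0<\delta\le1/\|v\|}\frac{|t_j(y+\delta v)-t_j(y)|}\delta .$$
Apply the one-dimensional Hardy–Littlewood maximal inequality in $L^2$ along lines parallel to $v$. With $F^+$ the unit neighborhood of $F$, it gives
$$\sum_j\int_FD_j^2\le C\int_{F^+}\|\partial_vt\|^2\le C .$$
Each number $|t_j(y')|$ lies in at most $\frac12\log\kappa+C$ of the intervals $I_k$. By Markov's inequality and translation invariance, the measures of the events (b) therefore sum over $k$ to at most $C(\log\kappa+1)$. ∎

**Lemma A.6 (Free variances).** *In the free class, suppose $J=O(n)$ and $\kappa\log n\le(c+o(1))n$ with $c<\infty$. Fix $\theta\in(0,1]$. With $\omega$-probability tending to one,*
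$$\sum_j\min\Big\{\theta n,\ \big(-\log\sigma_j-(1-\theta)n\big)_+\Big\}\ge(\theta r(x)-c)\,n-o(n). \tag{11}$$

*Proof.* Work on $\mathcal M_i$ with $r=r_i\ge1$, since the case $r=0$ is trivial. Put $\delta=e^{-(1-\theta)n}$. Split $\mathcal M_i$ into at most $C\delta^{-r}$ cells $Q$ of diameter at most $\delta$, and choose a point $x_Q$ in each.

Add independent $\mathcal N(0,\gamma I)$ noise to $\tilde z$. The resulting law $P_x$ has means $m_j$ and standard deviations $\hat s_j=(s_j^2+\gamma)^{1/2}$. Let $\Pi_Q$ be the product measure whose $j$th factor is the uniform mixture of
$$\mathcal N(a,e^{-2k}),\qquad a\in\{0,\mu_j(x_Q)\},\quad k\in\mathbb Z,\ |k|\le n+1 .$$

*An upper bound on the divergence.* For $x\in Q$, we compare each coordinate of $P_x$ with one mixture component.

- If $\sigma_j>\frac12$, then $|m_j|\le2L|s_j|$. Take $a=0$ and $v_j=\hat s_j$.
- If $\sigma_j\le\frac12$, then $s_j\asymp\sigma_j$ and $|m_j-\mu_j(x_Q)|\le C(\sigma_j+\delta)$. Take $a=\mu_j(x_Q)$ and $v_j=\max\{\hat s_j,\delta\}$.

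Choose $k$ with $e^{-k}\in[v_j,ev_j]$. That component has weight at least $1/(Cn)$, so coordinate $j$ has divergence at most $\log n+C+\log(v_j/\hat s_j)$. The last term is at most a constant plus the $j$th summand of (11). Writing $\Sigma(x)$ for the left side of (11), and using $\kappa=o(n)$,
$$D_{\rm KL}(P_x\|\Pi_Q)\le\Sigma(x)+cn+o(n).$$

*A lower bound on the divergence.* Let $E_x=\{z:\|f(z)-x\|\le n^2\sqrt\gamma\}$. Outside a set of vanishing mass, $\rho(x)\le n\sqrt\gamma$. The added noise moves $f$ by at most $L\sqrt{\kappa\gamma}$ in root mean square. So $P_x(E_x)=1-o(1)$ for these $x$.

On the other hand, Fubini's theorem gives
$$\int\Pi_{Q(x)}(E_x)\,\omega_i(dx)\le C\delta^{-r}(n^2\sqrt\gamma)^r=Cn^{2r}e^{-\theta rn}.$$
Hence $\Pi_{Q(x)}(E_x)\le n^{2r+1}e^{-\theta rn}$ outside a set of vanishing mass. By data processing,
$$D_{\rm KL}(P_x\|\Pi_Q)\ge P_x(E_x)\log\frac1{\Pi_Q(E_x)}-\log2\ge\theta rn-o(n).$$
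The two bounds give (11). ∎

### A.3 Proofs of the Theorems

We use two observations.

**(R) If $\mathbb E\,T=o(n)$ and $J\le\bar rn+o(n)$, the family recovers local dimensions.** By (1), every summand on the right of
$$\mathrm{KL}-r\big(n-T-\tfrac12\big)=\sum_{j\le r}\big(\mathrm{KL}_{(j)}-n+T+\tfrac12\big)+\sum_{j>r}\mathrm{KL}_{(j)} \tag{12}$$
is nonnegative. The left side has mean at most $o(n)$, so both sums have mean $o(n)$. Applying (1) again gives Definition 4.4.

**(F) If $\liminf J^*/n<\bar r$, no near-optimal family recovers local dimensions.** Indeed, recovery together with (1) and Fatou's lemma would give $\liminf J/n\ge\bar r$.

**Proof of Theorem 4.7.** The upper bounds are (6) and (7). A near-optimal family has $J=O(n)$ by (3). Then (12) and Lemma A.5 give $J\ge\bar rn-C\log\kappa-o(n)$. ∎

**Proof of Theorem 4.5.** Near-optimal families satisfy $J\le\bar rn+o(n)$ by (3).

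Let $g$ be open or flat, and take $\delta=20n\sqrt\gamma$. Then $\rho\le\delta/20$ with probability tending to one. Apply (10), letting first $\gamma\to0$ and then $K\to\infty$. This shows that $\sigma_{(r)}\le n^2\sqrt\gamma$ outside a set of vanishing mass. Since $T\le n$, we get $\mathbb E\,T=o(n)$, and (R) applies.

Let $g$ be linear. If $\log\kappa=o(n)$, use Lemma A.5 and (R). Otherwise a subsequence has $\log\kappa/\log(1/\gamma)\to\beta>0$, and (6) and (F) apply. ∎

**Proof of Theorem 4.6.** Put $W=\big((d+1)U-\rho^2/(2\gamma)\big)_+$. We first show that $\mathbb E\,W=O(1)$.

For an integer $k\ge1$, the event $\{W>0,\ k\le U<k+1\}$ implies
$$\sigma_{(r)}\ge e^k\sqrt\gamma,\qquad\rho^2\le2(d+1)(k+1)\gamma,\qquad k\le n+\log L .$$
Take $\delta=20\sqrt{2(d+1)(k+1)\gamma}$ and $K=e^{k/8}$. For $k$ above a constant, we have $2\le K\le\delta^{-1/4}$ and $2HK\delta<e^k\sqrt\gamma$. By (10), the event has probability at most $Ck^de^{-k/8}$. On it, $W\le(d+1)(k+1)$. Summing over $k$ gives $\mathbb E\,W=O(1)$.

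Next, the definition of $W$ gives
$$\frac{\rho^2}{2\gamma}+\mathrm{KL}-rn+W+\frac d2\ \ge\ U+\sum_{j\le r}\big(\mathrm{KL}_{(j)}-n+U+\tfrac12\big)+\sum_{j>r}\mathrm{KL}_{(j)} .$$
Every term on the right is nonnegative by (1). Thus $J^*\ge\bar rn-O(1)$, which matches (4).

If $J\le J^*+O(1)$, the right side has bounded mean. Finally, for $j\le r$,
$$-U\le-\log\sigma_{(j)}-n\le\mathrm{KL}_{(j)}-n+\tfrac12 ,$$
which bounds $\mathbb E\sum_{j\le r}|\log(\sigma_{(j)}^2/\gamma)|$. ∎

**Proof of Theorem 4.8.** The upper bound is (8), and it settles the case $c=\infty$.

Let $c<\infty$. Then $\kappa\log n\le(c+o(1))n$. This is immediate when $\kappa\le n/\log^2n$, and otherwise follows from Stirling's formula because $\log\kappa\sim\log n$. Lemma A.6 with $\theta=1$, together with (1), gives
$$\mathrm{KL}(x)\ge(r(x)-c)_+\,n-o(n)$$
with probability tending to one. The mean of the nonnegative variable $\mathrm{KL}/n$ has the matching upper bound (8). Both asserted limits follow.

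If $c>0$, then $\mathbb E(r-c)_+<\bar r$, and (F) applies.

If $c=0$, each summand in (11) is at most $\theta n$, so at least $r(x)$ summands are nonzero. Hence $T\le\theta n$ with probability tending to one, for every $\theta\in(0,1]$. This gives $\mathbb E\,T=o(n)$, and (R) applies. ∎
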